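# Safe eCP: Equivariant Conformal Prediction with Volume Contraction at Every Level and Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousias, Lindemann and Pappas showed that averaging a pre-trained predictor over a symmetry group contracts convex non-conformity scores in increasing convex order. This controls the volume of conformal sets at the population level and on average over confidence levels. At a prescribed level, averaging can inflate the sets by an arbitrary factor. We construct equivariant sets with exactly the coverage of split conformal prediction whose expected volume is never larger. This holds for every level, calibration size, invariant distribution and measurable score, with no convexity and no additional data. The construction uses the symmetry to extract from the calibration set an i.i.d. sample given the conformal threshold. For residual scores, we determine the smallest limiting volume compatible with such a guarantee conditional on the threshold, and our sets attain it. If a subexponentially small excess volume is tolerated, they attain the oracle volume. An exponentially small tolerance does not suffice.

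## I. Introduction

Conformal prediction (CP) turns a pre-trained model into prediction sets with finite-sample coverage [2]. The value of these sets depends on their size. A planner fixes one confidence level and has one calibration set, so an efficiency guarantee is most useful when it holds at that level and that sample size.

Several approaches to efficiency are known. Level sets of the conditional density are optimal, and can be approached by estimating that density [3], [4], [5]. Selection among several scores gives nearly the best width for large samples [6], [7]. Voting merges several sets, at a loss in guaranteed coverage for the majority vote [8]. The data-driven methods among these do not promise to improve on a given conformal predictor without ever doing worse.

Symmetry is another resource. It has been used to obtain coverage beyond exchangeability [9], [10], [11] and under geometric shifts [12]. Test-time augmentation reduces set sizes empirically [13]. Randomizing over the group, as in the Hunt–Stein argument [14], gives equivariance in distribution but leaves the expected volume unchanged.

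The closest work is the equivariant conformal prediction (eCP) of Bousias, Lindemann and Pappas [1]. Their main result, Theorem 2, states that the group-averaged predictor $f^G$ satisfies $S_{f^G}\preceq_{\rm icx}S_f$ for invariant convex scores. Their Section IV aims at the inequality

$$\mathbb E\,\mathrm{Vol}(\text{equivariant set at level }1-\alpha)\le \mathbb E\,\mathrm{Vol}(\text{CP set at level }1-\alpha).\tag{1}$$

What the convex order gives is a comparison of population volumes averaged over the levels in $(1-\alpha,1)$. For $f^G$, inequality (1) is false (Proposition 1). To our knowledge, no earlier method guarantees (1) for all invariant distributions while also improving on CP at equal coverage.

In this work we obtain (1) from a different symmetrization. The transformed copies of the CP set vote on each label. Where they disagree, the vote can be moved both towards a candidate improvement and away from it. We choose the direction by a rule whose expected gain is a nonnegative multiple of a square. The data for this choice are recycled from the calibration set.

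**Contributions:**

1. We construct equivariant sets with exact coverage under exchangeability that satisfy (1) for every invariant distribution, even conditionally on the conformal threshold (Theorems 1 and 2).
2. We bound their volume in finite samples and in the limit, and characterize when the gain is strict (Theorems 3 and 4, Corollary 1).
3. We prove that the limit is optimal under the conditional guarantee. We also show that always matching eCP costs a worst-case excess volume of $e^{-o(n)}$, which a variant of our method achieves (Theorems 5 and 6).

Some ingredients are borrowed. The weight update is the replicator rule, whose expected improvement is known as absolute expediency [15], and its regret analysis follows [16]. The recycling step is in the spirit of the two-coin algorithm [17]. Thresholding a vote at a uniform variable appears in [8]. The passage from i.i.d. to exchangeable data is the polynomial argument of [18].

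## II. Preliminaries

### A. Group Actions & Volume

Let $\mathcal X,\mathcal Y$ be standard Borel spaces and $\mathcal Z=\mathcal X\times\mathcal Y$. A compact metrizable group $G$ with Haar probability $\mu$ acts jointly measurably by $gz=(\phi_gx,\psi_gy)$. Let $\mathrm{Vol}$, also written $dy$, be a $\sigma$-finite invariant measure on $\mathcal Y$.

For a law $P$ on $\mathcal Z$, put $\lambda=P_X\otimes\mathrm{Vol}$. If $P$ is invariant, so is $\lambda$. A measurable $h:\mathcal Z\to[0,1]$ defines the random set $\{y:h(x,y)>\xi\}$, where $\xi$ is uniform on $(0,1)$. Its coverage is $Ph=\int h\,dP$ and its mean volume is $\lambda h$. If $h$ is invariant, the set is equivariant for every $\xi$.

The score $s:\mathcal Z\to\mathbb R$ is any fixed measurable function. In the *residual setting*, $\mathcal Y=\mathbb R^d$ carries Lebesgue measure, $G$ acts on it by linear isometries of a norm, and $s(x,y)=\|f(x)-y\|$. The unit ball has volume $\kappa$. In this setting eCP applies CP to

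$$f^G(x)=\int\psi_gf(\phi_{g^{-1}}x)\,d\mu(g).$$

### B. Split Conformal Prediction

Let $Z_1,\dots,Z_n$ be the calibration points and $k=\lceil(n+1)(1-\alpha)\rceil$. We assume $k\le n$; otherwise CP and our method both return $\mathcal Y$. Attach independent uniform variables $U_i$, order the pairs $R_i=(s(Z_i),U_i)$ lexicographically, and let $T=(q,u)$ be the $k$-th smallest. The CP set is

$$C(x)=\{y:(s(x,y),U_{n+1})\le T\}.$$

It has coverage $k/(n+1)$ and is contained in the usual set $\{y:s(x,y)\le q\}$. For i.i.d. data, $F=F(T)$ and $V=V(T)$ denote its coverage and mean volume given $T$. Almost surely $0<F<1$. In the residual setting, $V=\kappa q^d$.

## III. Symmetry-infused Calibration without Loss

We first show that the ball around $f^G$ cannot satisfy (1) in general. All proofs are in the appendices.

**Proposition 1.** For every $\alpha\in(0,1)$ and $L>0$, there is a residual setting with $d=1$, $|G|=2$ and invariant $P$ in which the expected volume of eCP exceeds $L$ times that of CP for all large $n$.

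### A. Recycling the calibration set

**Definition 1 (Orbit vote).** For $T=(q,u)$, let

$$v(z)=\mu\{g:s(gz)<q\}+u\,\mu\{g:s(gz)=q\}.$$

The *disagreement region* is $A_T=\{0<v<1\}$.

The function $v$ is invariant. For invariant $P$, Fubini's theorem gives $Pv=F$ and $\lambda v=V$.

List the calibration points with $R_i<T$ as $Z_1^-,\dots,Z_{k-1}^-$ and those with $R_i>T$ as $Z_1^+,\dots,Z_{n-k}^+$, both in order of their indices. Independently for each $j\le M=\min(k-1,n-k)$, make one of three mutually exclusive choices:

$$\text{keep }Z_j^-\text{ with probability }\tfrac12v(Z_j^+),\quad \text{keep }Z_j^+\text{ with probability }\tfrac12\big(1-v(Z_j^-)\big),\quad\text{or keep neither.}\tag{2}$$

**Lemma 1 (Recycling).** Let the data be i.i.d. from an invariant $P$. Given $T$, the number $N$ of kept points is binomial with parameters $M$ and

$$\frac{P(v(1-v))}{2F(1-F)}.$$

Given $(T,N)$, the kept points are i.i.d. from $P$.

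Thus a score that fails to be invariant provides a hold-out sample, although all $n$ points were used to compute $T$.

**Definition 2 (Rearrangement).** Fix an invariant set $W\subseteq\mathcal Z$, an invariant function $r:\mathcal Z\to[0,\infty)$ and a block of points $z_1,\dots,z_m$. For $z\in W$, put

$$n_>(z)=\#\{i:z_i\in W,\ r(z_i)>r(z)\},\qquad n_=(z)=\#\{i:z_i\in W,\ r(z_i)=r(z)\},$$

$$K(z)=v(z)+\sum_{i:z_i\in W}v(z_i),\qquad h(z)=\min\Big\{1,\frac{(K(z)-n_>(z))_+}{1+n_=(z)}\Big\}.$$

For $z\notin W$, put $h(z)=v(z)$.

The rearrangement $h$ hands the votes cast inside $W$ to the points with the largest $r$.

**Lemma 2.** The function $h$ is invariant. If the block is i.i.d. from $P$, then $\mathbb E\,Ph=Pv$.

**Algorithm 1: Safe eCP**

*Input:* the calibration set, $s$, $G$, $\alpha$, a learner for $r$, and parameters $\gamma\in(0,\frac12]$, $B>0$ and $m\in\{1,2,\dots\}$. The parameters may depend on $n$ and $T$.

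1. Replace each $Z_i$ by $g_iZ_i$, with independent $g_i\sim\mu$. Compute $T$ and $v$.
2. Keep $N$ points by (2). Let $J$ be the largest integer with $J(m+1)+m\le N/2$. If $J<1$, set $\hat h=v$ and go to step 7.
3. Reserve the last $J(m+1)+m$ kept points. Fit an invariant $r\ge0$ on the others.
4. Set $W=\{(x,y):\gamma\le v(x,y)\le1-\gamma,\ \int v(x,y')\,dy'\le\gamma B\}$.
5. Split the reserved points into $J+1$ blocks of size $m$, with rearrangements $h_0,\dots,h_J$, and $J$ single points, with inputs $X_1',\dots,X_J'$. For $1\le j\le J$, put $D_j=\int(v-h_j)(X_j',y)\,dy$.
6. With $\eta=\min\{\frac12,\sqrt{\log(1/\gamma)/J}\}$ and $w_0=\gamma$, compute
$$w_j=w_{j-1}+\eta\,w_{j-1}(1-w_{j-1})\frac{D_j}{B},\qquad \theta=\frac{w_J-\gamma}{1-\gamma},\qquad \hat h=v+\theta(h_0-v).$$
7. Draw a uniform $\xi$ and return $\widehat C(x)=\{y:\hat h(x,y)>\xi\}$.

The coefficient $\theta$ can be negative, and this is essential. When the rearrangement is harmful, the algorithm moves away from it on average and still gains.

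The function $r$ is arbitrary. It can be a density estimate, or the choice $r(x,y)=e^{-\|f^G(x)-y\|}$, which ranks labels as eCP does. For invariant $P$, step 1 does not change the law of the data, and we take $C$ to be computed from the transformed sample.

### B. Coverage and contraction at a fixed level

**Theorem 1 (Validity).** The function $\hat h$ takes values in $[0,1]$, and $\widehat C(\phi_gx)=\psi_g\widehat C(x)$ for all $g$ and $x$. If $Z_1,\dots,Z_{n+1}$ are exchangeable, whether or not their law is $G$-invariant, then

$$\Pr\big(Y_{n+1}\in\widehat C(X_{n+1})\big)=\frac{k}{n+1}\ge1-\alpha.$$

Let $\mathcal F$ be generated by $T$, $N$ and the points and randomness used to fit $r$. On $\{J\ge1\}$, put $\Delta=\mathbb E[D_1\mid\mathcal F]$. Otherwise put $\Delta=\eta=0$.

**Theorem 2 (Volume contraction).** Let the data be i.i.d. from any invariant $P$. For every measurable score, every $n$ and $\alpha$, and every choice of learner and parameters, almost surely

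$$\Pr\big(Y_{n+1}\in\widehat C(X_{n+1})\mid\mathcal F\big)=F(T),$$

$$\mathbb E\big[\mathrm{Vol}\,\widehat C(X_{n+1})\mid\mathcal F\big]\le V(T)-\frac{\eta\gamma}{B}\,\Delta^2.$$

In particular, $\mathbb E\,\mathrm{Vol}\,\widehat C(X_{n+1})\le\mathbb E\,\mathrm{Vol}\,C(X_{n+1})$.

Theorem 2 orders the volumes at each level separately. Averaging over levels gives, for $\widehat C$, a finite-sample form of the tail-averaged comparison in [1].

## IV. Optimal Shrinkage of Conformal Sets

### A. Size of the contraction

For a measurable $W\subseteq\mathcal Z$, let $\mathcal H(W,v)$ be the set of $h:\mathcal Z\to[0,1]$ that equal $v$ outside $W$. Define

$$V_W=\inf\{\lambda h:h\in\mathcal H(W,v),\ Ph\ge Pv\},\qquad \rho_W=P\big(v(1-v)1_W\big).$$

In particular, $V_{A_T}$ is the least mean volume at the coverage of CP among sets that respect every unanimous vote.

We also use a *relaxed variant* of Algorithm 1. Fix an invariant $\omega>0$ on $\mathcal Y$ with $\int\omega\,dy\le1$. One is obtained by averaging over $G$ any positive function with integral at most one. The variant takes $W=\mathcal X\times\{\omega\ge1/B\}$ in step 4 and $\theta=w_J$ in step 6.

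**Theorem 3 (Finite-sample bound).** Let $P$ be invariant with density $p=dP/d\lambda$. On the event that $J\ge1$, $V<\infty$ and $\rho_W>0$,

$$\mathbb E[\lambda\hat h\mid\mathcal F]\le V_W+\frac{2V}{\rho_W}\|r-p\|_{L^1(\lambda)}+\frac{6(V+B)}{\rho_W\sqrt m}+4B\sqrt{\frac{\log(1/\gamma)}{J}}.\tag{3}$$

The relaxed variant satisfies (3) with an additional term $\gamma B$. It also satisfies Theorem 1 and, for every invariant $P$, the bound $\mathbb E[\lambda\hat h\mid\mathcal F]\le V+\gamma B$.

**Assumption 1.** The law $P$ is invariant and has a density $p=dP/d\lambda$. There is a number $q_*$ such that:

- $P(s\le q_*-a)<1-\alpha<P(s\le q_*+a)$ for all $a>0$;
- $\lambda\{s=q_*\}=0$, and $\lambda\{s\le q_*+a_0\}<\infty$ for some $a_0>0$;
- with $v_*(z)=\mu\{g:s(gz)\le q_*\}$ and $A=\{0<v_*<1\}$, we have $P(A)>0$.

The last condition says that the limiting CP set is not already equivariant. Define $V_{\rm cp}=\lambda v_*$ and

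$$V_{\rm safe}=\inf\{\lambda h:h\in\mathcal H(A,v_*),\ Ph\ge1-\alpha\},\qquad V_{\rm orc}=\inf\{\lambda h:0\le h\le 1,\ Ph\ge1-\alpha\}.$$

Every method with coverage at least $1-\alpha$ under $P$, including eCP, has expected volume at least $V_{\rm orc}$.

**Theorem 4 (Limiting volume).** There is a learner, not depending on $P$, for which the following hold. Write $\widehat V_n=\mathbb E[\mathrm{Vol}\,\widehat C(X_{n+1})\mid\mathcal F]$.

(a) Run Algorithm 1 with $\gamma=\min\{\frac12,1/\log n\}$, $B=\log^2n$ and $m=\lceil\sqrt n\rceil$. Under Assumption 1, $\widehat V_n\le V_{\rm safe}+o_P(1)$.

(b) Let $\epsilon_n\in(0,\frac12]$ satisfy $\log(1/\epsilon_n)=o(n)$. The relaxed variant can be tuned, independently of $P$, so that $\widehat V_n\le V(T)+\epsilon_n$ for every invariant $P$, and $\widehat V_n\le V_{\rm orc}+o_P(1)$ under Assumption 1.

The same bounds hold for $\mathbb E[\widehat V_n\mid T]$. If the variables $V(T)$ are uniformly integrable, the two limits also bound $\limsup_n\mathbb E\widehat V_n$.

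**Corollary 1 (Strict gain).** Under Assumption 1, put $\zeta=v_*(1-v_*)$ and $\bar p=P\zeta/\lambda\zeta$. Then

$$V_{\rm cp}-V_{\rm safe}\ge\frac12\int\zeta\,\Big|\frac p{\bar p}-1\Big|\,d\lambda.$$

Moreover, $V_{\rm safe}=V_{\rm cp}$ if and only if $p$ is $\lambda$-a.e. constant on $A$.

### B. Matching lower bounds

A *rule* maps $(Z_i,U_i)_{i\le n}$ measurably to an inclusion function $h:\mathcal Z\to[0,1]$, with any internal randomness integrated out. It need not be equivariant. Call it *safe* if, for every invariant $P$, almost surely

$$\mathbb E[Ph\mid T]\ge F(T)\quad\text{and}\quad\mathbb E[\lambda h\mid T]\le V(T).$$

By Theorem 2, Algorithm 1 is safe as a function of the transformed sample. Let $s_-(z)$ and $s_+(z)$ be the $\mu$-essential infimum and supremum of $g\mapsto s(gz)$.

**Theorem 5 (Optimality among safe rules).** Consider the residual setting with bounded $f$. For every $n$, every safe rule and every invariant $P\ll\lambda$, almost surely $h=v$ holds $\lambda$-a.e. outside $A_T$. Consequently,

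$$\mathbb E[\lambda h\mid T]\ge V_{A_T}.$$

If Assumption 1 holds and $\lambda\{s_-=q_*\}=\lambda\{s_+=q_*\}=0$, then $V_{A_T}\ge V_{\rm safe}-o_P(1)$.

The extra condition excludes only countably many values of $q_*$. Under it, the mean volume of Algorithm 1 given $T$ converges in probability to $V_{\rm safe}$, and no safe rule has a smaller limit.

For a finite nontrivial group the comparison is non-asymptotic. With $\gamma=1/|G|$ and $B=|G|\kappa q^d$, the set $W$ equals $A_T$ up to a null set. The leading term of (3) is then the lower bound of Theorem 5.

The next result uses only unconditional coverage and volume. It shows that the tolerance in Theorem 4(b) can be neither zero nor exponentially small.

**Theorem 6 (The price of always matching eCP).** For every $\alpha\in(0,1)$ there are a residual setting and compactly supported laws $(P_\tau)_{|\tau|\le1/2}$, all satisfying Assumption 1, with the following property. Suppose rules $h_n$ have coverage at least $k/(n+1)$ under every $P_\tau$. Suppose also that, for every $\tau>0$, $\limsup_n\mathbb E_\tau\lambda h_n$ is at most the limiting expected volume of eCP. Then

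$$\sup_\tau\big(\mathbb E_\tau\lambda h_n-\mathbb E_\tau V(T)\big)\ge e^{-o(n)}.$$

## V. Examples

**Any non-equivariant predictor.** In the residual setting, let $P$ be invariant with a positive density whose level sets are null. Gaussian noise around an equivariant mean is an example. Let $B_g$ be the ball of radius $q_*$ around $\psi_{g^{-1}}f(\phi_gx)$. Then

$$\int\zeta(x,y)\,dy=\frac12\iint\mathrm{Vol}(B_g\triangle B_{g'})\,d\mu(g)\,d\mu(g').$$

So Assumption 1 holds unless these centres are $\mu$-a.e. constant for almost every $x$, that is, unless $f$ is almost everywhere equivariant. Corollary 1 then gives $V_{\rm safe}<V_{\rm cp}$ at every level. In particular, $f$ may be an eCP predictor averaged over a subgroup or over sampled rotations, as in the experiments of [1].

**A directional bias.** Let $G=\mathrm{SO}(d)$ with $d\ge2$ and the Euclidean norm, and let $\alpha\le\frac12$. Let $f=f_0+b$, with $f_0$ equivariant and $b\ne0$, and suppose Assumption 1 holds. Then $f^G=f_0$.

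The residual $Y-f_0(X)$ has a rotation-invariant law, so $q_*\ge\|b\|$. Up to a null set,

$$A=\{q_*-\|b\|<\|y-f_0(x)\|<q_*+\|b\|\}.$$

By the triangle inequality, the population eCP radius $q_0$ satisfies $|q_0-q_*|\le\|b\|$. The eCP ball is therefore feasible, and $V_{\rm safe}\le\kappa q_0^d$. Here Algorithm 1 recovers the whole limiting gain of eCP with no tolerance.

## VI. Future Work & Limitations

Our guarantees concern a new prediction set, as Proposition 1 requires. The set is randomized, need not be a ball, and need not be nested in $\alpha$. Coverage needs only exchangeability, but the volume comparison uses i.i.d. invariant data.

The analysis assumes exact integrals. The integral over $G$ becomes a finite sum if $G$ is replaced by a finite subgroup, to which all our results apply. At most $n-k$ points are recycled, so the gain can be small for small calibration sets. We do not claim that the rate in (3) is optimal, and we report no experiments.

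## Appendix I – Proofs of Coverage and Contraction

**Proof of Proposition 1.** Let $G=\{\pm1\}$ change the signs of $x\in\{-1,0,1\}$ and $y\in\mathbb R$. Choose $\alpha<\pi<\min(1,2\alpha)$ and let $\Pr(X=1)=\Pr(X=-1)=\pi/2$. Let $Y$ be independent of $X$ and uniform on $[-\sigma,\sigma]$, with $\sigma<\frac12$. Put $f(1)=2$ and $f(0)=f(-1)=0$, so that $f^G(x)=x$.

The score of $f$ is at most $\sigma$ with probability $1-\pi/2>1-\alpha$. The score of $f^G$ is at least $1-\sigma$ with probability $\pi>\alpha$. Both scores are bounded. By the law of large numbers, the ratio of expected volumes has lower limit at least $(1-\sigma)/\sigma$. Take $\sigma$ small. ∎

**Proof of Lemma 1.** The law of $R=(s(Z),U)$ has no atoms. Fix the index attaining $T$ and the set of indices below it. Given $T=t$, the remaining constraints concern one point each. Hence the $Z_j^-$ and $Z_j^+$ are independent, with the laws of $Z$ given $R<t$ and given $R>t$. These laws do not depend on the fixed indices.

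For bounded invariant $\varphi$, replacing $Z$ by $gZ$ and integrating over $g$ gives $\mathbb E[\varphi(Z)1\{R<t\}]=P(\varphi v)$. With $\rho=P(v(1-v))$, it follows that, given $T=t$,

$$\mathbb E\,v(Z_j^+)=\frac{\rho}{1-F},\qquad \mathbb E\,[1-v(Z_j^-)]=\frac\rho F.$$

So pair $j$ yields a point in a measurable set $E$ with probability

$$\frac{\rho}{2(1-F)}\cdot\frac{\Pr(Z\in E,R<t)}{F}+\frac{\rho}{2F}\cdot\frac{\Pr(Z\in E,R>t)}{1-F}=\frac{\rho\,P(E)}{2F(1-F)}.$$

The pairs are independent, which proves both claims. ∎

**Proof of Lemma 2.** Invariance follows from that of $v$, $r$ and $W$. Given $z_1,\dots,z_{m+1}$, let $H_i$ be the value at $z_i$ of the rearrangement built from the other $m$ points.

All points in $W$ have the same value $K$, which is at most their number. A class of $b$ points of $W$ with equal $r$, lying below $a$ other points of $W$, receives the total $\min\{b,(K-a)_+\}$. These totals sum to $K$. Thus $\sum_iH_i=\sum_iv(z_i)$. For i.i.d. points, symmetry gives $\mathbb E\,Ph=\mathbb EH_{m+1}=Pv$. ∎

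**Lemma 3 (Replicator rule).** Let $D_1,\dots,D_J$ be i.i.d. in $[-B,B]$ with mean $\Delta$, and define $w_j$ as in step 6. Then $0<w_j<1$, and

$$\mathbb Ew_J-\gamma=\frac{\eta\Delta}{B}\sum_{j=0}^{J-1}\mathbb E\,[w_j(1-w_j)].\tag{4}$$

If $\Delta>0$, then $\Delta\,\mathbb E(1-w_J)\le2B\sqrt{\log(1/\gamma)/J}$.

*Proof.* Each increment has size at most $\frac12w_{j-1}(1-w_{j-1})$, so $0<w_j<1$. Identity (4) holds because $D_j$ is independent of $w_{j-1}$.

Let $\Delta>0$. The last claim is trivial if $\sqrt{\log(1/\gamma)/J}\ge\frac12$, so assume otherwise. The sequence $\mathbb Ew_j$ is increasing. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,

$$\log\frac1\gamma\ge\mathbb E\log\frac{w_J}{w_0}\ge\frac{\eta\Delta}B\sum_{j<J}\mathbb E(1-w_j)-J\eta^2\ge\frac{J\eta\Delta}{B}\mathbb E(1-w_J)-J\eta^2.$$

Substitute $\eta^2=\log(1/\gamma)/J$. ∎

**Proof of Theorem 2.** If $J<1$, then $\hat h=v$ and the claims hold. Let $J\ge1$. By Markov's inequality, every section $\{y:(x,y)\in W\}$ has volume at most $B$. Hence $|D_j|\le B$ and $-\gamma/(1-\gamma)\le\theta\le1$.

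At these two extreme values of $\theta$, the function $\hat h$ equals $(v-\gamma h_0)/(1-\gamma)$ and $h_0$. Both lie in $[0,1]$ on $W$, because $\gamma\le v\le1-\gamma$ there. Outside $W$ we have $\hat h=v$. So $0\le\hat h\le1$.

Condition on $\mathcal F$. By Lemma 1, the reserved points are i.i.d. from $P$. Thus the $D_j$ are i.i.d. with mean $\Delta=\mathbb E\lambda(v-h_0)$, and $\theta$ is independent of $h_0$. Lemma 2 gives

$$\mathbb E\,P\hat h=Pv+\mathbb E\theta\cdot\mathbb E\,P(h_0-v)=F.$$

In the same way,

$$\mathbb E\,\lambda\hat h=V-\Delta\,\mathbb E\theta.\tag{5}$$

By (4), keeping only the term $j=0$,

$$\Delta\,\mathbb E\theta=\frac{\eta\Delta^2}{(1-\gamma)B}\sum_{j<J}\mathbb E\,[w_j(1-w_j)]\ge\frac{\eta\gamma\Delta^2}{B}.\qquad∎$$

**Proof of Theorem 1.** The argument for $0\le\hat h\le1$ above is deterministic. Equivariance holds because $\hat h$ is invariant.

Let $\chi(z_1,\dots,z_{n+1})$ be the probability, over the algorithm's randomness, that $y_{n+1}\in\widehat C(x_{n+1})$. Suppose the data are i.i.d. from an arbitrary $P$. Step 1 produces an i.i.d. sample from the group average $\bar P$ of $P$, and $P\hat h=\bar P\hat h$ by invariance of $\hat h$. Theorem 2, applied to $\bar P$, gives $\int\chi\,dP^{n+1}=k/(n+1)$.

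Take $P=\sum_ia_i\delta_{z_i}$. By homogeneity, for all $a_i\ge0$,

$$\sum_{i_1,\dots,i_{n+1}}a_{i_1}\cdots a_{i_{n+1}}\,\chi(z_{i_1},\dots,z_{i_{n+1}})=\frac k{n+1}\Big(\sum_ia_i\Big)^{n+1}.$$

Compare the coefficients of $a_1\cdots a_{n+1}$. The average of $\chi$ over all permutations of any tuple equals $k/(n+1)$. Integrating against an exchangeable law finishes the proof. ∎

## Appendix II – Proofs of the Upper Bounds

We repeatedly use the following way of adding coverage. Let $h\in\mathcal H(W,v)$ satisfy $Ph\ge Pv-a$, with $a\ge0$. For $\beta\in[0,1]$, put $h^{(\beta)}=(1-\beta)h+\beta\,(v+v(1-v)1_W)$. Then

$$h^{(\beta)}\in\mathcal H(W,v),\qquad Ph^{(\beta)}\ge Pv-a+\beta\rho_W,\qquad\lambda h^{(\beta)}\le\lambda h+2\beta\,\lambda v.\tag{6}$$

**Proof of Theorem 3.** Condition on $\mathcal F$, and write $d_r=\|r-p\|_{L^1(\lambda)}$.

*Step 1: reduction to $h_0$.* We have $\mathbb E\lambda h_0=V-\Delta$ and $1-\theta\le2(1-w_J)$. Use (5), together with Lemma 3 if $\Delta>0$ and with Theorem 2 if $\Delta\le0$. This gives

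$$\mathbb E\lambda\hat h\le\min\{V,\mathbb E\lambda h_0\}+4B\sqrt{\log(1/\gamma)/J}.\tag{7}$$

In the relaxed variant, the sections of $W$ again have volume at most $B$, and $\hat h$ is a convex combination of $v$ and $h_0$. The coverage proofs and (5) are unchanged. If $\Delta\le0$, then (4) gives $\mathbb E\theta\le\gamma$. If $\Delta>0$, then $\Delta\,\mathbb E\theta\ge0$. Hence $\mathbb E\lambda\hat h\le V+\gamma B$, and (7) holds with an additional $\gamma B$.

If $d_r>\rho_W/2$, then $V\le2Vd_r/\rho_W$, and (7) implies (3). Assume from now on that $d_r\le\rho_W/2$.

*Step 2: a threshold function above $h_0$.* Put

$$H(c)=P(W\cap\{r>c\}),\qquad H'(c)=P(W\cap\{r\ge c\}),\qquad\sigma=P(v1_W).$$

Let $\delta_1$ be the largest deviation, over $c\ge0$, of $H$ or $H'$ from its empirical version on the block of $h_0$. Let $\delta_2$ be the corresponding deviation for $\sigma$, and let $\delta=\delta_1+\delta_2+1/m$.

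The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that the empirical distribution function of $m$ i.i.d. real variables has uniform error above $x$ with probability at most $2e^{-2mx^2}$. Applied to $r1_W-1_{W^c}$ and integrated, it gives $\mathbb E\delta_1\le1.3/\sqrt m$. Also $\mathbb E\delta_2\le1/(2\sqrt m)$. So $\mathbb E\delta\le3/\sqrt m$.

If $z\in W$ and $\beta=h_0(z)>0$, then $n_>(z)+\beta n_=(z)\le K(z)$. Dividing by $m$ gives

$$(1-\beta)H(r(z))+\beta H'(r(z))\le\sigma+\delta.\tag{8}$$

For $z\in W$, let $\bar h(z)$ be the length of the set of $\beta\in[0,1]$ satisfying (8). Outside $W$, let $\bar h=v$. The left side of (8) is nondecreasing in $\beta$, so $h_0\le\bar h$.

For $Z\sim P(\cdot\mid W)$ and an independent uniform $\beta$, the left side of (8) is uniform on $[0,P(W)]$, by the randomized probability integral transform. Therefore $P(\bar h1_W)=\min\{\sigma+\delta,P(W)\}>0$, and

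$$P\bar h\le Pv+\delta.$$

If $z,z'\in W$ satisfy $r(z)>r(z')$ and $\bar h(z')>0$, then $H'(r(z))\le H(r(z'))\le\sigma+\delta$, so $\bar h(z)=1$. Let $c\ge0$ be the infimum of $r$ on $W\cap\{\bar h>0\}$. On $W$, we have $\bar h=1$ where $r>c$ and $\bar h=0$ where $r<c$.

*Step 3: Neyman–Pearson comparison.* Let $h\in\mathcal H(W,v)$ satisfy $Ph>Pv+\delta+d_r$. Since $(r-c)(\bar h-h)\ge0$ and $\lambda(W)\le B$,

$$c\,\lambda(h-\bar h)\ge\lambda\big(r(h-\bar h)\big)\ge P(h-\bar h)-d_r>0.$$

Hence $\lambda h_0\le\lambda\bar h\le\lambda h$.

When $\delta<\rho_W/2$, such functions $h$ are provided by (6). Start from a near-minimizer for $V_W$ and let $\beta$ decrease to $(\delta+d_r)/\rho_W<1$. This gives

$$\lambda h_0\le V_W+2V(\delta+d_r)/\rho_W.$$

In every case $\lambda h_0\le V_W+B$, because members of $\mathcal H(W,v)$ agree outside $W$. Finally, $\Pr(\delta\ge\rho_W/2)\le2\mathbb E\delta/\rho_W$. Therefore

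$$\mathbb E\lambda h_0\le V_W+\frac{2Vd_r}{\rho_W}+\frac{2(V+B)\,\mathbb E\delta}{\rho_W}.$$

Together with (7), this proves (3). ∎

**Proof of Theorem 4.**

*Step 1: the learner.* A standard histogram suffices. Take refining finite partitions of $\mathcal X$, and refining finite partitions of finite-volume sets increasing to $\mathcal Y$, that generate the Borel $\sigma$-fields. Let $p_j$ be the average of $p$ on each product cell at stage $j$, and zero elsewhere. By martingale convergence, $p_j\to p$ in $L^1(\lambda)$.

From $N'$ points with empirical law $\hat P$, estimate $p$ on a cell $E\times E'$ by

$$\hat p=\frac{\hat P(E\times E')}{\hat P_X(E)\,\mathrm{Vol}(E')}.$$

Put $\hat p=0$ off the cells and where the denominator vanishes. Then

$$\|\hat p-p_j\|_{L^1(\lambda)}\le\sum_E|\hat P_X(E)-P_X(E)|+\sum_{E,E'}|\hat P(E\times E')-P(E\times E')|.$$

With $L_j$ product cells, the right side has mean at most $2\sqrt{L_j/N'}$. Let $j\to\infty$ so slowly that $L_j/N'\to0$, and put $r(z)=\int\hat p(gz)\,d\mu(g)$. Since $P$ and $\lambda$ are invariant, this averaging does not increase the $L^1$ error. So $\mathbb E\|r-p\|_{L^1(\lambda)}\to0$ as $N'\to\infty$.

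*Step 2: tuning for (b).* Put $\ell_n=n/\log(e/\epsilon_n)$, so that $\ell_n\le n$ and $\ell_n\to\infty$. Take

$$m=\lceil\ell_n^{1/2}\rceil,\qquad B=\max\{1,\ell_n^{1/8}\},\qquad\gamma=\frac{\min\{\epsilon_n,1/\ell_n\}}{B}.$$

Then $\gamma B\le\epsilon_n$ and $\gamma B\to0$. The first claim of (b) follows from Theorem 3.

*Step 3: continuity.* Realize the samples as initial segments of one i.i.d. sequence. Then $q\to q_*$ almost surely. Fix thresholds with $q_n\to q_*$, and let $v_n$ and $W_n$ be the corresponding votes and regions.

By Fubini's theorem, $\mu\{g:s(gz)=q_*\}=0$ for $\lambda$-a.e. $z$. Hence $v_n\to v_*$ a.e. Eventually $v_n$ is dominated by the $\lambda$-integrable function $v^+(z)=\mu\{g:s(gz)\le q_*+a_0\}$. Thus $\lambda v_n\to V_{\rm cp}$ and $Pv_n\to Pv_*=1-\alpha$.

In case (a), almost every point of $A$ eventually lies in $W_n$. Indeed $\gamma\to0$, $\gamma B\to\infty$, and $\int v^+(x,y)\,dy<\infty$ for almost every $x$. In case (b), every point of $\mathcal Z$ eventually lies in $W_n$. In both cases $\rho_{W_n}\to P(v_*(1-v_*))>0$.

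Let $h$ be feasible for $V_{\rm safe}$ in case (a), or for $V_{\rm orc}$ in case (b), with $\lambda h<\infty$. The functions $h1_{W_n}+v_n1_{W_n^c}$ lie in $\mathcal H(W_n,v_n)$, converge to $h$ a.e., and are eventually dominated by $h+v^+$. Their volumes tend to $\lambda h$, and their coverages are at least $Pv_n-o(1)$. Applying (6) with $\beta\to0$ gives $\limsup V_{W_n}\le\lambda h$. So $\limsup V_{W_n}$ is at most $V_{\rm safe}$ in case (a) and at most $V_{\rm orc}$ in case (b).

*Step 4: error terms.* By Lemma 1 and Step 3, there is $c_0>0$ such that $N\ge c_0n$ and $J\ge c_0n/m$ with probability tending to one. The learner receives at least $N/2$ points, so $\|r-p\|_{L^1(\lambda)}\to0$ in probability.

In case (a), the last two terms of (3) are of order $n^{-1/4}$ up to logarithms. In case (b), $B/\sqrt m=O(\ell_n^{-1/8})$ and $\log(1/\gamma)=O((n/\ell_n)\log\ell_n)$, so

$$B^2\log(1/\gamma)/J=O(\ell_n^{-1/4}\log\ell_n).$$

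Theorem 3 now gives both bounds in probability.

The remaining assertions follow from $0\le\widehat V_n\le V(T)+\frac12$ and $V(T)\to V_{\rm cp}$. For the conditional means, use bounded convergence on the event $\{V(T)\le V_{\rm cp}+1\}$. For the unconditional means, use uniform integrability. ∎

**Proof of Corollary 1.** Let $\varsigma=\mathrm{sign}(p-\bar p)$ and $\beta=P(\zeta\varsigma)/P\zeta\in[-1,1]$. Put $h=v_*+\frac12\zeta(\varsigma-\beta)$. Since $\zeta\le\min(v_*,1-v_*)$, we have $h\in\mathcal H(A,v_*)$. Also $Ph=Pv_*$, and

$$\lambda v_*-\lambda h=\frac12\Big(\frac{P(\zeta\varsigma)}{\bar p}-\lambda(\zeta\varsigma)\Big)=\frac12\int\zeta\Big|\frac p{\bar p}-1\Big|\,d\lambda.$$

This is positive unless $p=\bar p$ a.e. on $A$. In that case, every feasible $h$ of finite volume satisfies $\lambda(h-v_*)=P(h-v_*)/\bar p\ge0$. ∎

## Appendix III – Proofs of the Lower Bounds

**Proof of Theorem 5.** Let $L=\sup\|f\|$, so that $s(gz)\ge\|y\|-L$. Fix rationals $0<t_1<t_2$, and define the invariant sets $I=\{s_+<t_1\}$ and $O=\{s_->t_2\}$. Every section of $O^c$ lies in the ball $Q=\{\|y\|\le t_2+L\}$.

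Put $c=1/(4\,\mathrm{Vol}\,Q)$. Let $\omega_0(y)\propto e^{-a\|y\|}$ be a probability density, with $a$ so small that $\omega_0\le c/4$. Define

$$p_0=2c\ \text{ on }I,\qquad p_0=c\ \text{ on }(I\cup O)^c,\qquad p_0(x,y)=b(x)\omega_0(y)\ \text{ on }O,$$

where $b(x)$ is chosen so that $\int p_0(x,y)\,dy=1$. Each section of $O^c$ has $p_0$-mass at most $\frac12$ and $\omega_0$-mass at most $\frac1{16}$. So $0<b\le\frac{16}{15}$, and $0<p_0<c$ on $O$. The law $P_0=p_0\lambda$ is invariant, has the same $X$-marginal as $P$, and dominates $P$.

On the event $\{t_1<q<t_2\}$, we have $v=1$ on $I$ and $v=0$ on $O$. Hence $(p_0-c)(v-h)\ge0$ everywhere. On the other hand, safety under $P_0$ gives

$$\mathbb E_0\Big[\int(p_0-c)(v-h)\,d\lambda\ \Big|\ T\Big]=\big(P_0v-\mathbb E_0[P_0h\mid T]\big)-c\big(V-\mathbb E_0[\lambda h\mid T]\big)\le0.$$

So on this event, $h=v$ holds $\lambda$-a.e. on $I\cup O$, almost surely under $P_0$ and therefore under $P$. Taking the union over rational pairs gives $h=v$ a.e. on $\{s_+<q\}\cup\{s_->q\}$.

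Now $v=1$ implies $s_+\le q$, and $v=0$ implies $s_-\ge q$. Only countably many $t$ have $\lambda\{s_\pm=t\}>0$. The law of $q$ has no atoms, because $P\ll\lambda$ and spheres are null. Thus $h=v$ a.e. outside $A_T$. The function $\mathbb E[h\mid T]$ is then feasible for $V_{A_T}$ up to a null set, which proves the first bound.

For the limit, fix thresholds with $q_n\to q_*$, with votes $v_n$ and disagreement regions $A_n$. Almost every $z\notin A$ has $s_+(z)<q_*$ or $s_-(z)>q_*$, and so eventually lies outside $A_n$. Since $f$ is bounded, all $A_n$ lie in one set of finite $\lambda$-measure. Therefore $\lambda(A_n\setminus A)\to0$ and $P(A_n\setminus A)\to0$.

Given $h$ feasible for $V_{A_n}$, put $h'=h1_A+v_*1_{A^c}\in\mathcal H(A,v_*)$. Then

$$|h'-h|\le1_{A_n\setminus A}+|v_n-v_*|.$$

The right side does not depend on $h$, and tends to zero in $L^1(\lambda)$ and $L^1(P)$. Apply (6) to $h'$, with $(A,v_*)$ in place of $(W,v)$ and $\beta\to0$. This gives $V_{\rm safe}\le V_{A_n}+o(1)$. ∎

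**Proof of Theorem 6.**

*Step 1: the laws.* Let $G=\{\pm1\}$ change the signs of $x\in\{-1,0,1\}$ and $y\in\mathbb R$. Let $f(x)=6|x|$, so that $f^G=0$. Put $c=\alpha(1-\alpha)/10\le1/40$, and define $\pi\in(0,1)$ by

$$(1-\pi)(1-6c)=1-\alpha-4c.$$

Let $\Pr(X=1)=\Pr(X=-1)=\pi/2$. The conditional densities, zero elsewhere, are

$$p_\tau(0,y)=\begin{cases}(1-4c)/2,&|y|\le1,\\ c,&1<|y|\le3,\end{cases}\qquad p_\tau(\pm1,y)=\begin{cases}c(1+\tau),&|y|\le3,\\ c,&3<|y|\le9,\\ \frac c2(1-18c-6c\tau),&9<|y|\le9+1/c.\end{cases}$$

The measure $\lambda$ does not depend on $\tau$.

For $t\in[1,3]$, the score of $f$ has distribution function $1-\alpha+2c(t-2)$. So $q_*=2$. Assumption 1 holds, since $v_*=\frac12$ on $\{x\ne0,\ 4\le|y|\le8\}$. On the same interval, the distribution function of the score of $f^G$ has the additional term $2c\pi\tau t$. All scores are at most $15+1/c$. Hence, for $\tau>0$, the expected volume of eCP tends to $4/(1+\pi\tau)$.

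*Step 2: a Lagrangian bound.* Let $I=\{x=0,|y|\le1\}$ and $E=\{x\ne0,|y|\le3\}$. Define

$$\Lambda_\tau(h)=c\,\lambda h-P_\tau h+1-\alpha-4c.$$

On $I$ we have $p_\tau>c$, with $\int_I(p_\tau-c)\,d\lambda=1-\alpha-4c$. On $E$ we have $p_\tau-c=c\tau$. Elsewhere $p_\tau\le c$. So every $h:\mathcal Z\to[0,1]$ satisfies

$$\Lambda_\tau(h)\ge-c\tau\,\lambda(h1_E).\tag{9}$$

For the CP set, $\Lambda_\tau=0$ when $q\in[1,3]$, and $\Lambda_\tau\le2c(15+1/c)+1\le4$ always. For large $n$, Hoeffding's inequality gives $\Pr(q\notin[1,3])\le2e^{-2c^2n}$. The mean of $\Lambda_\tau$ for CP is then at most $8e^{-2c^2n}$.

*Step 3: change of measure.* Fix $\tau>0$. The coverage of $h_n$ is at least $1-\alpha$, so (9) gives

$$\tau\,\mathbb E_\tau\lambda(h_n1_E)\ge4-\mathbb E_\tau\lambda h_n.$$

By hypothesis, the right side has lower limit at least $4\pi\tau/(1+\pi\tau)$. Thus $\mathbb E_\tau\lambda(h_n1_E)\ge2\pi$ for large $n$. Since $p_{-\tau}\ge\frac{1-\tau}{1+\tau}p_\tau$ everywhere,

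$$\mathbb E_{-\tau}\lambda(h_n1_E)\ge2\pi\Big(\frac{1-\tau}{1+\tau}\Big)^n.$$

Under $P_{-\tau}$, the coverage of $h_n$ is at least that of CP. Apply (9) with $-\tau$, and use the bound for CP from Step 2. For large $n$,

$$\mathbb E_{-\tau}\lambda h_n-\mathbb E_{-\tau}V(T)\ge2\pi\tau\Big(\frac{1-\tau}{1+\tau}\Big)^n-\frac8c\,e^{-2c^2n}.$$

For small $\tau$ the first term dominates. Hence the supremum in the theorem is eventually positive, and $n^{-1}$ times its logarithm has lower limit at least $\log\frac{1-\tau}{1+\tau}$. Let $\tau\downarrow0$. ∎
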